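# When Does a Spot Market Pay? Fixed versus Market Pricing in Large Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abhishek, Kash and Key conjectured that a cloud provider usually earns more from a fixed price alone than from a hybrid that adds a preemptive spot market. We study this question in large markets, with Poisson arrivals and service times of bounded mean residual life. For finitely many value classes and arbitrary continuous waiting cost densities that are positive at zero, we prove that the best fixed price beats every hybrid once the market is large enough, whatever the spot capacity. For general bounded type distributions with a unique optimal price, under regularity conditions, the outcome depends on the demand elasticity of the most patient jobs. The fixed price wins if this elasticity is below two, and a hybrid wins if it is above two. In the latter case the gain is at most logarithmic in the market size, while one posted discount for delayed service gains a linear amount. Finally, for exponential service and waiting costs that are bounded relative to net values in aggregate, the largest possible ratio of hybrid to fixed price revenue with $k$ spot servers is $1+(1+o(1))\sqrt{\ln k/k}$.

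## 1 Introduction

A cloud provider can rent out machines at a posted rate, known as *pay as you go* (PAYG). It can also run a *spot market*, where jobs bid for priority and low bidders are interrupted. The spot market attracts jobs that would not pay the posted rate, but it also offers a cheaper route to jobs that would.

Abhishek, Kash and Key [1] modeled this trade-off for jobs with a private value and a private waiting cost. They proved that PAYG alone earns more than the hybrid of the two whenever every value class uses PAYG at the hybrid's optimal price. They conjectured that the ranking holds far more widely. Their simulations mostly agreed, although one small system with tuned parameters did not. They also asked for a theory of the trade-off between revenue and welfare.

This paper addresses both questions for large markets. We fix the distribution of job types, multiply the arrival rate by $n$, and let the number $k$ of spot servers depend on $n$ arbitrarily. Arrivals are Poisson and service times have bounded mean residual life. There are four main results.

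(i) We find the leading term of the difference between the two systems at any *regular* price (defined in Section 2). Let $\varepsilon$ be the demand elasticity of jobs with waiting cost near zero. Each unit of delay cost borne in the spot market changes revenue by $\varepsilon-2+o(1)$ and welfare by $\varepsilon-1+o(1)$. The total delay cost has order $(k/n)\ln n$ (Theorem 1).

(ii) We prove the conjectured ranking for every sufficiently large market with finitely many value classes and continuous waiting cost densities that are positive at zero. The inequality is strict and holds for all $k$ (Theorem 2). In such markets a lottery over two fixed prices matches any hybrid in revenue and welfare simultaneously (Theorem 4).

(iii) For general markets with a unique and regular optimal price, we show that the threshold is $\varepsilon=2$. Below it, PAYG wins for large $n$. Above it, the hybrid gains at most $O(\ln n)$, while a second posted price with an artificial delay gains $\Theta(n)$ (Theorem 3). On both sides of the threshold, posted prices eventually beat the auction.

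(iv) We bound the hybrid's advantage at every size, without regularity, in terms of an index that compares waiting costs with values. For a bounded index and exponential service, the worst-case revenue ratio is $1+(1+o(1))\sqrt{\ln k/k}$ (Theorem 5).

The common explanation is that an auction sorts jobs very finely. Nearly all delay falls on a thin layer of the most patient jobs, so only that layer can be charged a different price.

### 1.1 Related Work

Lui [13], Hassin [10], and Afèche and Mendelson [3] analyze bidding for priority in a single queue. We take the hybrid model and its equilibrium conditions from [1]. Later work finds a role for spot markets by changing the model. Dierks and Seuken [7] consider costs and idle machines, and Hoy, Immorlica and Lucier [11] consider risk aversion. We keep the preferences and objective of [1].

It is known that elasticities govern the value of selling a degraded product; see Anderson and Dana [5], Haghpanah and Hartline [8], and Yang [17, 18]. Afèche [2] shows that deliberate delay can raise revenue. Closest to our large-market analysis is that of Maglaras, Yao and Zeevi [14]. They design nearly optimal menus through a deterministic relaxation, and find that differentiation pays when the patient segment is sufficiently elastic. Theorem 3(iii) is a simple perturbation argument in that spirit. In those papers the seller chooses the qualities. In a spot market the queue determines them, and near the optimal price the effect we must sign vanishes in the deterministic limit.

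We also need estimates for a preemptive $M/G/k$ queue with a continuum of priorities, uniformly in $k$. Master, Zhou and Bambos [15] treat exponential service. Li and Goldberg [12] give bounds of order $1/(1-\rho)$ for first-come first-served queues. Our proof starts from the work decomposition identity of Scully, Grosof and Harchol-Balter [16]. For $k$ proportional to $n$, the logarithm in our results accumulates over the loads between the regimes of Halfin and Whitt [9] and Atar [6].

## 2 Model

Each job needs one server for an independent time $S>0$ with mean $1$, which nobody knows in advance. A job has a private value $v$ and a private waiting cost $c$ per unit time. Its *net value* is $u=v-c$, and its *delay* is the time it spends in the system without being served. With expected delay $d$ and expected payment $m$, its payoff is $u-cd-m$. It may balk and receive zero.

A *market* is a finite nonzero measure $M$ on $\{0\le c\le v\le\bar v\}$. In the market of *size* $n$, jobs arrive as a Poisson process with intensity $nM$. Let $D(z)=M\{u\ge z\}$.

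**Assumption 1.** *There is a finite $\beta$ with $E[S-a\mid S>a]\le\beta$ whenever $a\geq 0$ and $\Pr\{S>a\}>0$.*

This covers all bounded and all phase-type service times.

**Assumption 2.** *Under $M$, the cost $c$ has a density bounded by a constant $K$, and has no atoms conditionally on $v$. The function $D$ is $K$-Lipschitz on $[0,\infty)$.*

Let $T(z,c)$ be the density of the cost at $c$ times the conditional probability that $u\ge z$. Thus $T(\cdot,c)$ is the demand curve of jobs with cost $c$, and $T\le K$. A price $p>0$ is *regular* if $T$ and $\partial_zT$ are continuous near $(p,0)$ and $T(p,0)>0$. At such a price, put
$$T_0=T(p,0),\qquad \varepsilon=-\frac{p\,\partial_zT(p,0)}{T(p,0)}.$$
We call $\varepsilon$ the *patient elasticity*.

A *finite-class market* has values $v_1>v_2>\dots>v_{\min}>0$ and rates $\lambda_i>0$. Class $i$ has a cost density $f_i$ that is continuous on $[0,v_i]$, with $f_i(0)>0$. This includes every type distribution of [1] with continuous densities. Here
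$$T(z,c)=\sum_i\lambda_if_i(c)\,\mathbf 1\{z+c\le v_i\}.$$
Assumption 2 holds, and every price in $(0,v_1)$ other than the $v_i$ is regular with $\varepsilon=0$.

**Modeling PAYG.** PAYG has unlimited capacity and no delay. At price $p$ it serves the jobs with $u\ge p$ and earns $R^{PAYG}(p)=npD(p)$ per unit time.

**Modeling the spot market.** There are $k$ servers and an unobservable queue, and preempted jobs resume without loss. As in [1], jobs with higher waiting costs obtain higher priority in equilibrium, and the lowest priority is free. Reserve prices are considered in Section 6.

## 3 PAYG and Spot Market Analysis

### 3.1 Waiting times

Let $d(s)$ be the expected delay of a spot job when jobs of higher priority arrive at rate $s<k$. This function is continuous and strictly increasing, with $d(0)=0$ (Appendix A). By Little's law,
$$L(s)=\int_0^s d(y)\,dy$$
is the mean number of waiting jobs when the total spot rate is $s$. Put
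$$e_k=\sqrt{k\ln(3k)},\qquad s_k=(k-6e_k)^+.$$
The next lemma, proved in Appendix A, contains the queueing estimates needed for general service times.

**Lemma 1.** *With constants depending only on the law of $S$:*

(i) *$d(s_k)=O(k^{-2})$.*

(ii) *There is $A\ge1$ such that, for all $k\geq1$ and $0\le s<k$,*
$$\frac{k}{A(k-s)}-Ae_k\le L(s)\le\frac{Ak}{k-s}+Ae_k .$$

For exponential service, write $\sigma=k-s$ and $q=e^{-s}s^k/k!$. Erlang's formula is
$$L(s)=\frac s\sigma\cdot\frac{kq/\sigma}{\Pr\{\mathrm{Poisson}(s)<k\}+kq/\sigma}.\tag{1}$$
As a function of $s$, this is proportional to $s^{k+1}\sigma^{-2}/Q(s)$, where $Q(s)=\sum_j s^j/\prod_{i\le j}\min(i,k)$. The mean number of jobs present is $sQ'/Q=s+L$. Since $L\le s/\sigma$,
$$\frac{d(s)}{L(s)}=\frac{k+1}s+\frac2\sigma-1-\frac Ls\ \ge\ \frac\sigma s+\frac1\sigma\ \ge\ \frac2{\sqrt s}.\tag{2}$$

The size of the spot market's effect will be given by
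$$\Phi(n,k)=\frac1n\int_0^{k-k/n}L(s)\,ds .$$

**Lemma 2.** *If $n\to\infty$ and $k=O(n)$, then $\Phi=\Theta((k/n)\ln n)$. For exponential service, $\Phi=(1+o(1))(k/n)\ln(n/\sqrt k)$.*

*Proof.* For $k/n\le k-s\le k/(2A^2e_k)$, Lemma 1(ii) gives $L(s)\ge k/(2A(k-s))$. As $e_k=O(n^{2/3})$, integration gives $n\Phi=\Omega(k\ln n)$. Loads below $s_k$ contribute $O(1)$ to $n\Phi$, by Lemma 1(i). The other loads contribute at most $Ak\ln(6e_kn/k)+6Ae_k^2=O(k\ln n)$.

For exponential service, $L\le k/\sigma$ improves the upper bound to $k(\ln(n/\sqrt k)+O(\ln\ln n))$. When $\sigma\le\sqrt k/\ln n$, Stirling's formula gives $q=\Omega(k^{-1/2})$. Hence (1) gives $L=(1+o(1))k/\sigma$ uniformly on this range, and integration yields the matching lower bound. ∎

### 3.2 Revenue and equilibria in the hybrid market

Let $\ell(c)$ be the least sum of payment and delay cost available to a job with cost $c$. The job is served if $u\ge\ell(c)$. Served jobs use the spot market below a cutoff $c^*\in[0,\bar v]$, and PAYG above it. Let $s(c)$ be the rate of spot jobs with cost above $c$. An *equilibrium* is a solution of
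$$\ell(c)=\int_0^c d(s(t))\,dt,\qquad s(c)=n\int_{\min(c,c^*)}^{c^*}T(\ell(t),t)\,dt,\qquad s(0)<k.\tag{3}$$
For finitely many classes these are the Bayes Nash conditions of [1, Lemma 5 and Theorem 2]. The first equation is the envelope formula, and we use the same conditions for general $M$.

The function $\ell$ is nondecreasing and concave. A served job has delay $\ell'(c)$ and pays $\ell(c)-c\ell'(c)$. We call $p=\ell(\bar v)$ the *price* of the equilibrium. It is the PAYG price if PAYG is used. Otherwise the PAYG price can be lowered to $p$ without effect, so a spot market in isolation is included. We have $p\le\bar v$, because $\ell'=0$ wherever $\ell>\bar v$.

Our upper bounds apply to every equilibrium. For lower bounds we need the following existence result, proved in Appendix B.

**Lemma 3.** *If $p>0$ and $k\le nD(p)$, there is an equilibrium with price $p$.*

Let $R^H$ be the hybrid's revenue and $W^H$ its welfare, meaning the net value of served jobs less their delay costs. For $\alpha\in[0,1]$, put $\Pi^H_\alpha=(1-\alpha)R^H+\alpha W^H$. The same objective under PAYG alone equals $n\pi_\alpha(p)$, where
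$$\pi_\alpha(p)=pD(p)+\alpha\int_p^\infty D(z)\,dz.$$

Define the *discount* $g(c)=p-\ell(c)$, and call a job *new* if $\ell(c)\le u<p$. A served job contributes $(1-\alpha)\ell(c)+\alpha u-c\ell'(c)$ to the objective. Therefore
$$\Pi^H_\alpha-n\pi_\alpha(p)=X-(1-\alpha)Y-C,\tag{4}$$
where
$$X=n\int_{\text{new}}\big[(1-\alpha)\ell(c)+\alpha u\big]\,dM,$$
$$Y=n\int_0^{\bar v} g(c)\,T(p,c)\,dc,\qquad C=n\int_0^{\bar v} c\,\ell'(c)\,T(\ell(c),c)\,dc.$$
These are the gain from new jobs, the discount given to existing customers, and the total delay cost. Integration by parts gives
$$G:=\int_0^{\bar v}g(c)\,dc=\int_0^{\bar v}c\,\ell'(c)\,dc.\tag{5}$$

**Lemma 4.** *Suppose a sequence of equilibria, with $n\to\infty$ and arbitrary capacities, satisfies $\Pi^H_{\alpha_n}\ge n\max\pi_{\alpha_n}-o(n)$. If $\alpha_n\to\alpha$ and the prices $p_n$ tend to $p$, then $p$ maximizes $\pi_\alpha$.*

*Proof.* By (4) and continuity, it suffices to show that new jobs have rate $o(n)$. They all use the spot market, so this is clear if $k\le\sqrt n$.

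Let $k>\sqrt n$. Where $s(c)\le s_k$, Lemma 1(i) gives $g(c)\le\bar v\,d(s_k)=O(1/n)$. Since $D$ is Lipschitz, new jobs with such costs have rate $O(1)$. The remaining spot jobs have rate $(s(0)-s_k)^+\le6e_k$. This rate is zero unless $s_k<nD(0)$, and in that case $k=O(n)$ and $e_k=o(n)$. ∎

### 3.3 The effect of a spot market

**Theorem 1.** *Under Assumptions 1 and 2, consider any sequence of equilibria, with $n\to\infty$ and arbitrary capacities $k$, whose prices $p_n$ tend to a regular price $p$. Then $k=O(n)$ and, uniformly in $\alpha\in[0,1]$,*
$$\Pi^H_\alpha-n\pi_\alpha(p_n)=(\varepsilon-2+\alpha+o(1))\,C.\tag{6}$$
*Moreover, $C=(1+o(1))\,\Phi(n,k)/T_0$.*

*Proof.* If $s(0)\le s_k$, then $g(0)=p_n=O(k^{-2})$, so $k$ is bounded. Otherwise $s_k<nD(0)$. In both cases $k=O(n)$, and hence $e_k=o(n)$.

Choose $c_1,T_1>0$ such that $T(p_n,c)\ge T_1$ for $c\le c_1$ and large $n$. Since $\ell\le p_n$, we also have $T(\ell(c),c)\ge T_1$ there. Thus
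$$s(c)\le(k-nT_1c)^+\qquad(c\le c_1).\tag{7}$$
Fix $0<\delta<\min(c_1,p)$. We show that almost all of $G$ comes from costs below $\delta$ at which the discount is also below $\delta$.

**Step 1: Large waiting costs.** If $k\le nT_1\delta$, then (7) gives $g(\delta)=0$. Otherwise $k=\Theta(n)$, and (7) gives $s(\delta)\le s_k$ for large $n$. By Lemma 1(i), in both cases
$$g(\delta)=O(n^{-2}).\tag{8}$$

**Step 2: Large discounts.** For large $n$ there is $b\in(0,\delta)$ with $g(b)=\delta$. Changing variables with (3) gives
$$L(s(c))=n\int_c^{\bar v}\ell'(t)\,T(\ell(t),t)\,dt\le nKg(c).\tag{9}$$
It also gives $L(s(b))\ge nT_1(g(b)-g(\delta))$. So $L(s(b))$ and $L(s(0))$ are both $\Theta(n)$. By Lemma 1(ii), $k-s(b)$ and $k-s(0)$ are both $\Theta(k/n)$. Now (7) yields $b=O(k/n^2)$.

Let $\Lambda=\int_0^{s(0)}L(y)\,dy$. The interval between $s(0)$ and $k-k/n$ has length $O(k/n)$, and $L=O(n)$ on it. By Lemma 2,
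$$\Lambda=n\Phi+O(k)=(1+o(1))\,n\Phi=\Theta(k\ln n).$$
Changing variables again,
$$\Lambda=n\int_0^{\bar v}L(s(c))\,T(\ell(c),c)\,dc\le n^2K^2G.\tag{10}$$
Hence $G=\Omega(k\ln n/n^2)$. Together with (8), this proves
$$b+g(\delta)=o(G).\tag{11}$$

**Step 3: Evaluating the three terms.** Costs outside $[b,\delta]$ contribute $O(b+g(\delta))$ to both integrals in (5) and to $X/n$. On $[0,b]$ this holds because $g$ and $c\ell'$ are at most $p_n$, and $T\le K$. On $[\delta,\bar v]$ we have $g\le g(\delta)$ and $\int c\ell'\le\bar v\,g(\delta)$. Also, new jobs with these costs have $u\in[p_n-g(\delta),p_n)$, and so have $M$-measure at most $Kg(\delta)$.

For $c\in[b,\delta]$, new jobs have density $T(\ell(c),c)-T(p_n,c)$. Each contributes to $X$ an amount between $p_n-\delta$ and $p_n$. By regularity, for large $n$ the contribution at $c$ to $X/n$ is within $\eta g(c)$ of $\varepsilon T_0\,g(c)$. Similarly, $T(\ell(c),c)$ and $T(p_n,c)$ are within $\eta$ of $T_0$. Here $\eta\to0$ as $\delta\to0$.

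Let $n\to\infty$ and then $\delta\to0$. By (5) and (11),
$$X=(\varepsilon+o(1))\,nT_0G,\qquad Y=(1+o(1))\,nT_0G,\qquad C=(1+o(1))\,nT_0G .$$
Substitution in (4) proves (6).

Finally, (9) and Fubini's theorem give $C=\int_0^{\bar v}L(s(c))\,dc$. By (9) and (11), costs outside $[b,\delta]$ contribute $o(C)$ to this integral. The equality in (10) therefore gives $\Lambda=(1+o(1))\,nT_0C$, which is the last claim. ∎

The number two has a simple meaning. For each unit of delay cost, the provider gives up one unit to compensate the delayed jobs. By (5), it gives up a second unit as a discount to customers it already had. New customers return $\varepsilon$ units.

## 4 Revenue Comparisons

We begin with the markets of [1].

**Theorem 2.** *Fix a finite-class market and a service distribution satisfying Assumption 1. There is $n_0$ such that, for all $n\ge n_0$, all $k\ge1$ and every equilibrium,*
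$$R^H<\max_pR^{PAYG}(p).$$

*Proof.* Away from the values $v_i$,
$$\pi_\alpha'(p)=(1-\alpha)D(p)-p\sum_{i:\,v_i>p}\lambda_if_i(v_i-p).$$
At $v_i$ this derivative jumps upward by $v_i\lambda_if_i(0)>0$, so $v_i$ is not a maximizer. Also $\pi_\alpha=0$ above $v_1$. Thus, for every $\alpha\in[0,1]$, each positive maximizer of $\pi_\alpha$ is regular with $\varepsilon=0$.

Suppose the theorem fails along a sequence $n\to\infty$, and pass to a subsequence with $p_n\to p$. By Lemma 4, $p$ maximizes $\pi_0$, so $p>0$. Theorem 1 now gives
$$R^H-R^{PAYG}(p_n)=(-2+o(1))\,C<0$$
for large $n$, a contradiction. ∎

Unlike [1, Theorem 3], this allows whole classes to be priced out of PAYG. Some of their jobs do enter the spot market, and bring revenue $O(k/n)$. The loss on existing customers is larger by a factor of order $\ln n$.

With a continuum of values, a small discount can attract new jobs, and either ranking is possible.

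**Theorem 3.** *Under Assumptions 1 and 2, suppose $pD(p)$ has a unique maximizer $p^*$, which is regular with patient elasticity $\varepsilon$. Put $R^*=R^{PAYG}(p^*)$.*

(i) *If $\varepsilon<2$, then $R^H<R^*$ for all large $n$, all $k$ and every equilibrium.*

(ii) *Uniformly over $1\le k\le nD(p^*)$, the supremum over equilibria satisfies*
$$\sup R^H-R^*=(\varepsilon-2+o(1))\,\frac{\Phi(n,k)}{T_0}.$$
*In particular, if $\varepsilon>2$, a hybrid beats PAYG for all large $n$. For any $\varepsilon$, we have $R^H\le R^*+O(\ln n)$ over all $k$ and all equilibria.*

(iii) *If $\varepsilon>2$, then PAYG together with one cheaper posted option, served after an artificial delay, earns $R^*+\Theta(n)$.*

*Proof.* By Lemma 4, any sequence of equilibria with $R^H\ge R^*-o(n)$ has $p_n\to p^*$. Since $R^{PAYG}(p_n)\le R^*$, Theorem 1 gives $k=O(n)$ and
$$R^H-R^*\le(\varepsilon-2+o(1))\,\Phi/T_0\tag{12}$$
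along that sequence. Applied to a supposed sequence of counterexamples, this proves (i). With Lemma 2, it also proves the $O(\ln n)$ bound.

For any capacities $k\le nD(p^*)$, Lemma 3 provides equilibria with price exactly $p^*$. Theorem 1 gives equality in (12) for these. Equilibria within $o(\Phi)$ of the supremum therefore have $R^H\ge R^*-o(n)$, so they obey (12). This proves (ii).

For (iii), offer a delay of one time unit at price $p^*-\delta$. Then $g(c)=(\delta-c)^+$ and $G=\delta^2/2$, and (4) and (5) still hold. The local estimates in Step 3 show that the gain divided by $n$ is $T_0(\varepsilon-2+o(1))\delta^2/2$ as $\delta\to0$. This quantity does not depend on $n$, and it is positive for a small fixed $\delta$. ∎

The case $\varepsilon>2$ does occur. Give $(u,c)$ the density
$$1+\big(3(1-u)^2-1\big)(1-c)(1-3c)$$
on the unit square. Then $D(p)=1-p$ and $T(p,0)=(1-p)^3$, so $p^*=1/2$, $T_0=1/8$ and $\varepsilon=3$. With exponential service and $k=\lfloor n/2\rfloor$, PAYG earns $n/4$ and the best hybrid earns $n/4+(2+o(1))\ln n$.

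## 5 Welfare Analysis

Taking $\alpha=1$ in Theorem 1 shows that, at a regular price, a spot market changes welfare by $(\varepsilon-1+o(1))C$. When $\varepsilon=0$ it thus lowers both revenue and welfare. The next theorem covers all prices and all weightings of the two objectives.

**Theorem 4.** *Fix a finite-class market and a service distribution satisfying Assumption 1. There is $n_0$ such that, for all $n\ge n_0$, all $k$ and every equilibrium,*
$$\Pi^H_\alpha\le n\max_p\pi_\alpha(p)\qquad\text{for all }\alpha\in[0,1].$$
*Consequently, some lottery over at most two PAYG prices has expected revenue at least $R^H$ and expected welfare at least $W^H$.*

*Proof.* Suppose the inequality fails along a sequence with $n\to\infty$ and $(\alpha_n,p_n)\to(\alpha,p)$. By Lemma 4, $p$ maximizes $\pi_\alpha$. If $p>0$, the proof of Theorem 2 shows that it is regular with $\varepsilon=0$. Then (6) is eventually negative, a contradiction.

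Suppose $p=0$. We have $G>0$, since otherwise (4) vanishes. Choose $0<c_1\le v_{\min}/2$ and $T_1>0$ with $T(p_n,c)\ge T_1$ on $[0,c_1]$ for large $n$. Every new job eventually has $c>v_{\min}-p_n\ge c_1$. Hence
$$X\le p_n\,nK\,g(c_1)\le p_n\,nKG/c_1.$$
Since $\ell'$ is nonincreasing,
$$C\ge nT_1\int_0^{c_1}c\,\ell'(c)\,dc\ge nT_1(c_1/\bar v)^2G.$$
As $p_n\to0$, we eventually have $X<C$. So (4) is negative, again a contradiction.

The PAYG revenue and welfare pairs form a compact curve in the plane. By the separating hyperplane theorem, some point of its convex hull weakly dominates $(R^H,W^H)$. This point can be taken on the boundary of the hull, where it is a mixture of at most two points of the curve. ∎

## 6 Relaxing Model Assumptions

### 6.1 Reserve Prices

A reserve price $r\in[0,\bar v]$ adds $r$ to the right side of the first equation in (3). The provider can now reproduce PAYG by taking $r=p$, so only weak rankings are possible.

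**Proposition 1.** *For exponential service, Theorems 2, 3(i) and 4 hold with weak inequalities, uniformly over all reserve prices.*

*Proof.* Identity (4), Lemma 4 and the case $p=0$ of Theorem 4 are unchanged. If $g(0)=0$, then (4) vanishes. It remains to prove (6) when $g(0)>0$, and we may pass to subsequences. If $g(0)$ stays bounded away from zero, the proof of Theorem 1 applies with $\delta$ below that bound.

If $g(0)\to0$, Step 3 applies with $b=0$ once we show $g(\delta)=o(G)$. This is trivial if $s(\delta)=0$. Otherwise put $y=s(\delta/2)=O(n)$ and $h=nT_1\delta/4$, so that $s(\delta)\le y-2h$. By (2),
$$h\,d(y-2h)\le L(y-h)\le e^{-2h/\sqrt y}L(y)\le e^{-2h/\sqrt y}\,y\,d(y).$$
Hence $g(\delta)\le\bar v\,d(y-2h)=o(d(y))$, while (5) gives $G\ge d(y)\delta^2/8$. ∎

### 6.2 Arbitrary Type Distributions

So far the type distribution has stayed fixed as the market grows. We now allow it to be tailored to $k$. We absorb $n$ into $M$, allow any reserve price, and replace Assumption 2 by the requirement that $c$ has a density. Let $R^*=\sup_p pD(p)>0$, and define the *impatience index* of the market as
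$$\frac1{R^*}\,\sup_{z>0}\,z\,M\{c\ge z\}.$$
It is at most $\kappa$ if, for example, every job has $c\le\kappa u$. Let $\Gamma_k(\kappa)$ be the supremum of $R^H/R^*$ over all markets with index at most $\kappa$ and all their equilibria with $k$ spot servers.

**Theorem 5.** *Under Assumption 1:*

(i) *For every $t\in(0,k)$, $\ \Gamma_k(\kappa)\le1+\ln(k/t)+\kappa\,d(t)$. In particular, $\Gamma_k(\kappa)\le1+O\big(\sqrt{\ln k/k}+\kappa/k^2\big)$ as $k\to\infty$.*

(ii) *For exponential service and every fixed $\kappa>0$,*
$$\Gamma_k(\kappa)=1+(1+o(1))\sqrt{\frac{\ln k}k}.$$
*The lower bound needs only two values and no reserve price.*

*Proof.* (i) Let $a$ be the rate of PAYG jobs. For $y\in[0,s(0)]$, let $c(y)=\min\{c:s(c)\le y\}$. By (3), a spot job with higher-priority rate $y$ pays
$$m(y)=r+\int_y^{s(0)}c(z)\,\mathrm d d(z),$$
and PAYG jobs pay $m(0)$.

The PAYG jobs and the spot jobs ahead of rank $y$ have total rate $a+y$. All of them have net value at least $m(y)$ and cost at least $c(y)$. Therefore
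$$(a+y)\,m(y)\le R^*,\qquad(a+y)\,c(y)\le\kappa R^*.$$
With $t'=\min(t,s(0))$, Fubini's theorem gives
$$R^H=a\,m(0)+\int_0^{s(0)}\!m(y)\,dy=(a+t')\,m(t')+\int_0^{t'}(a+y)\,c(y)\,\mathrm dd(y)+\int_{t'}^{s(0)}\!m(y)\,dy .$$
The last three terms are at most $R^*$, $\kappa R^*d(t)$ and $R^*\ln(k/t)$. Taking $t=s_k$ gives the second claim.

(ii) For fixed $\gamma>0$, put $t_\gamma=k-\gamma\sqrt{k\ln k}$. Stirling's formula and (1) give $L(t_\gamma)=k^{1/2-\gamma^2/2+o(1)}$. It follows that
$$d(t_\gamma)=k^{-\gamma^2/2+o(1)}.\tag{13}$$
Indeed, (2) gives the lower bound. For the upper bound, use $d(t_\gamma)\le L(t_{\gamma'})/(t_{\gamma'}-t_\gamma)$ and let $\gamma'\uparrow\gamma$. Part (i) with $t=t_\gamma$ and $\gamma\downarrow1$ now gives the required upper bound on $\Gamma_k$.

For the lower bound, fix $\gamma<1$ and put $t=t_\gamma$, $\bar s=k-1$, and
$$c_2=\frac1{\bar s\,d(\bar s)},\qquad c_1=c_2+\frac{1/t-1/\bar s}{d(t)}.$$
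Class 1 has rate $t$ and value $c_1+1/t+\xi$. Class 2 has rate $\bar s-t$ and value $c_2+1/\bar s+\xi$. Costs in class $i$ are uniform on $[c_i,c_i+\omega]$, where $\xi,\omega>0$.

Suppose all jobs join the spot market, with no reserve. As $\omega\to0$, the function $\ell$ tends to $1/t$ on class 1 and to $1/\bar s$ on class 2. So for $\omega$ small relative to $\xi$, all jobs do wish to join, and this is an equilibrium.

Let $\omega\to0$ and then $\xi\to0$. Then $R^*\to1$ and, by (2),
$$R^H\to1+\frac{\bar s-t}{\bar s}-c_2L(\bar s)-(c_1-c_2)L(t)\ \ge\ 1+\frac{\bar s-t}{\bar s}-\frac1{\sqrt t}.$$
The right side is $1+(\gamma+o(1))\sqrt{\ln k/k}$. The index tends to
$$\max(tc_1,\bar sc_2)\le\frac1{d(\bar s)}+\frac{\bar s-t}{\bar s\,d(t)}.$$
As $k\to\infty$, the first term vanishes by (2) and Lemma 1(ii). The second vanishes by (13), because $\gamma<1$. The index is therefore eventually below $\kappa$. Letting $\gamma\uparrow1$ completes the proof. ∎

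## 7 Discussion and Future Work

Under our assumptions, the ranking conjectured in [1] holds in all large finite-class markets. More generally, near a regular price a spot auction discounts only the most patient jobs, and its value depends on their elasticity alone. When that elasticity exceeds two, a posted delay exploits it far better. This gives formal support to the suggestion in [1] that a provider should prefer a menu of prices and delays to an auction.

The results have limits. Theorems 2–4 rely on $\ln n$ exceeding constants that depend on the market, so the required size may be very large. They say nothing about the small numerical examples of [1], which also use parallel queues in place of a pooled one. Theorem 5(i) holds at every size, but bounds the hybrid's advantage without giving its sign. We do not determine the sign when $\varepsilon=2$, or when the cost density vanishes at zero.

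We have also assumed Poisson arrivals and bounded mean residual life, whereas [1] allows renewal arrivals and general service times. The proofs of Theorems 1–4 use the queue only through the basic properties of $d$ and Lemma 1, so extending that lemma would extend them. Finally, if spot capacity fluctuates slowly and by a constant fraction, delay need not fall on a thin layer of jobs. That setting calls for a different analysis.

## Appendix A: Proof of Lemma 1

Give jobs labels in $[0,k)$, arriving at unit rate per unit of label, with smaller labels having priority. The jobs with labels below $s$ form a stable queue of rate $s$, unaffected by the others. A job with label $s$ is served exactly when fewer than $k$ of them are present.

Raising the label can only increase the job's delay, and does so with positive probability. Within one regeneration cycle of a queue with slightly larger rate, only finitely many labels occur. Dominated convergence, justified by (16) below, therefore shows that $d$ is continuous.

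In the stationary queue of rate $s$, let $N$ be the number of jobs, $Z$ their remaining work, and $I=(k-N)^+$ the number of idle servers. Then $EI=\sigma=k-s$. Let $N^\infty$ and $Z^\infty$ refer to the infinite-server queue fed by the same jobs. Pathwise, $N^\infty\le N$ and $Z^\infty\le Z$.

**Step 1: Sojourn times.** Given the history of arrivals, labels and departures, the remaining service times are independent. Each one, say $S'$, has mean residual life at most $\beta$. Integration by parts gives $E[(S')^j]\le j\beta\,E[(S')^{j-1}]$, so $Ee^{\theta S'}\le(1-\beta\theta)^{-1}$ for $0<\theta<1/\beta$. In the same way,
$$\psi:=\frac{Ee^{\theta S}-1}\theta\le\frac1{1-\beta\theta}.$$
Rate conservation for a test function $f$ reads
$$E[f'(Z)(k-I)]=s\,E[f(Z+S)-f(Z)].\tag{14}$$

Take $\theta=\min(\sigma,1)/(4\beta k)$, so that $k-s\psi\ge\sigma/2$. Apply (14) to $f(z)=e^{\theta\min(z,y)}$ and let $y\to\infty$. This gives
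$$(k-s\psi)\,Ee^{\theta Z}\le E[Ie^{\theta Z}]\le\sigma(1-\beta\theta)^{-k}\le4\sigma/3.\tag{15}$$
Hence $Ee^{\theta Z}\le3$.

Consider a job of size $S$ and any priority, with sojourn time $J$. If $J>t$, then the work it found plus the work arriving in the next $t$ time units is at least $k(t-S)$. Since $Ee^{\theta kS}\le4/3$, Chernoff's bound gives
$$\Pr\{J>t\}\le4e^{-\theta\sigma t/2}.\tag{16}$$

**Step 2: Proof of (i).** We may assume $k$ is large. Let $s=s_k$, so that (16) gives $\Pr\{J>t\}\le4e^{-t/(8\beta\sqrt k)}$. Divide the labels into $k^2$ consecutive slices, each of rate at most $1/k$. Consider three events concerning the time window $[-k^3,0]$:

(a) every job present during the window has sojourn time less than $k$;

(b) no slice has more than $\sqrt k$ arrivals in any subinterval of length $k$;

(c) $N^\infty(t)<k-\sqrt k$ throughout the window.

The expected number of jobs violating (a) is $s\,E[(k^3+J)\mathbf 1\{J\ge k\}]$. Event (b) fails with probability at most $k^4\Pr\{\mathrm{Poisson}(2)>\sqrt k\}$. Both quantities decay faster than any power of $k$. For (c), it is enough to check the initial time and the arrival times. Its failure probability is thus at most
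$$(1+k^4)\Pr\{\mathrm{Poisson}(s)\ge s+4e_k\}\le(1+k^4)\,e^{-8e_k^2/k}=O(k^{-4}).$$

Suppose all three events hold. We claim that fewer than $k$ jobs from the first $j$ slices are present at each time $t\in[-k^3+jk,0]$. This is trivial for $j=0$.

For the induction step, (a) shows that every job present at $t$ arrived after $t-k$. By the induction hypothesis, those from the first $j-1$ slices have never waited, so they are counted in $N^\infty(t)$. By (b), slice $j$ adds at most $\sqrt k$ jobs. Now (c) proves the claim.

Taking $j=k^2$ gives $\Pr\{N\ge k\}=O(k^{-4})$. Therefore
$$d(s_k)\le k\Pr\{N\ge k\}+E(J-k)^+=O(k^{-2}).$$

**Step 3: The lower bound in (ii).** Write $V(s)=EZ$ and $\nu=ES^2/2\ge1/2$. By (15) we may take $f(z)=z^2/2$ in (14). This gives the work decomposition identity (cf. [16])
$$\sigma V(s)=s\nu+E[ZI].\tag{17}$$
While in service, a job contributes $S^2/2$ to the time integral of the work. So the jobs in service hold mean work $s\nu=EZ^\infty$, and
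$$0\le V(s)-s\nu\le\beta L(s).\tag{18}$$

The variable $N^\infty$ is Poisson with mean $s<k$. The variable $Z^\infty$ is a sum of $N^\infty$ independent terms whose $j$th moments are at most $j!\beta^j$. By Bernstein's inequality there is $x=O(e_k)$ such that, for all $s<k$,
$$E\big(|Z^\infty-s\nu|-x\big)^+\le\tfrac14,\qquad E\big(|N^\infty-s|-x\big)^+\le\tfrac14.\tag{19}$$
Since $Z\ge Z^\infty$ and $I\le k$, we get $E[ZI]\ge(s\nu-x)\sigma-k/4$. Now (17) and (18) give
$$\beta L(s)\ge\frac k{4\sigma}-\nu-x.$$

**Step 4: An upper bound on work.** For $s\le s_k$, part (i) gives $L(s)=O(1)$. Let $s>s_k$. Use subscript 1 for jobs with labels below $s_k$, and subscript 2 for the others.

By (18) and part (i), $E[Z_1-Z_1^\infty]=O(1)$. Thus (19) gives
$$E[Z_1I]\le(s_k\nu+x)\sigma+O(k).$$
Whenever $I>0$ we have $N_2\le k-N_1^\infty$. Hence
$$E[Z_2I]\le\beta E[N_2I]\le\beta(6e_k+x)\sigma+\beta k/4.$$
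Substituting in (17) and using $V(s_k)\ge s_k\nu$, we obtain
$$V(s)-V(s_k)=O(k/\sigma+e_k).\tag{20}$$

**Step 5: From work to the number of jobs.** Fix a label $y$. Let $B(t)$ be the time in $[0,t]$ during which fewer than $k$ jobs with smaller labels are present. The process $B$ has stationary increments. Put
$$\tau_y(a)=\int_0^\infty\Pr\{B(t)<a\}\,dt.$$
The size of a job with label $y$ is independent of $B$. So its mean sojourn time is $E\tau_y(S)$, and the mean time integral of its remaining work is $E\int_0^S\tau_y(a)\,da$. Integrating the latter over $y<s$ gives $V(s)$.

We claim that $\tau_y(ja)\le(2j+1)\tau_y(a)$ for every positive integer $j$. The argument is a simple form of the inequality studied by Alon and Yuster [4]. Let $h_i$ be the time in $[0,H]$ during which $B\in[ia,(i+1)a)$. The set of pairs $(t,t')\in[0,H]^2$ with $|B(t)-B(t')|<a$ has area at least $\sum_ih_i^2$. With $ja$ in place of $a$, the area is at most
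$$\sum_{|i-i'|\le j}h_ih_{i'}\le(2j+1)\sum_ih_i^2.$$
Take expectations, divide by $2H$ and let $H\to\infty$. The two normalized areas tend to $\tau_y(a)$ and $\tau_y(ja)$, proving the claim.

Taking $a=1/2$ and $j=\lceil2S\rceil$ gives $d(y)\le E\tau_y(S)\le7\tau_y(1/2)$. On the other hand,
$$E\int_0^S\tau_y(a)\,da\ge\tau_y(1/2)\,E(S-1/2)^+\ge\tau_y(1/2)/2.$$
Therefore $L(s)-L(s_k)\le14\,(V(s)-V(s_k))$, and (20) completes the proof. ∎

## Appendix B: Proof of Lemma 3

By Lemma 1(ii), there is $\bar y<k$ with $L(\bar y)=nKp$. Let $\mathcal L$ be the set of nondecreasing, $d(\bar y)$-Lipschitz functions from $[0,\bar v]$ to $[0,p]$. It is convex and compact in the uniform norm. For $\ell\in\mathcal L$ and $y\in[0,\bar y]$, put
$$s_{\ell,y}(c)=\Big(y-n\int_0^cT(\ell(t),t)\,dt\Big)^+.$$
This vanishes at $\bar v$, because $nD(p)\ge k>y$.

The integral $\int_0^{\bar v}d(s_{\ell,y}(c))\,dc$ is continuous and strictly increasing in $y$, and is zero at $y=0$. It is at least $L(y)/(nK)$, because $|s_{\ell,y}'|\le nK$. So it equals $p$ for a unique $y=y(\ell)\le\bar y$. Define a map from $\mathcal L$ to itself by sending $\ell$ to
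$$c\mapsto\int_0^cd\big(s_{\ell,y(\ell)}(t)\big)\,dt.$$

For each $v$, the equation $v=c+\ell(c)$ has at most one solution. By Assumption 2, the set $\{u=\ell(c)\}$ therefore has $M$-measure zero. It follows that $\int_0^cT(\ell(t),t)\,dt$ is continuous in $\ell$, uniformly in $c$. Hence $y(\ell)$ and the map are continuous.

Schauder's theorem gives a fixed point. With $c^*$ the first zero of $s_{\ell,y(\ell)}$, it satisfies (3) and has $\ell(\bar v)=p$. ∎
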